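# A sharp stability theorem for normalized dynamic survival extropy and a minimax test for exponentiality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kandpal and Gupta (2024) showed that the normalized dynamic survival extropy (NDSE) of a lifetime is constant only for the exponential distribution. We prove a sharp quantitative form of this theorem. For every lifetime distribution, the total variation distance to an explicit exponential distribution is at most a weighted variation of the logarithm of the absolute NDSE. No ageing, moment or smoothness condition is needed, and equality occurs at every value of the distance. The inequality leads to a test of exponentiality with a closed-form exact null distribution. Against distributions with increasing NDSE at total variation distance at least $c/\sqrt n$ from the exponential family, its smallest power converges to $\Phi(3c/\sqrt{\pi^2+3}-z_\alpha)$, and no test of level $\alpha$ does better. The same holds for decreasing NDSE. In contrast, the test of Kandpal and Gupta needs a distance of order at least $n^{-1/4}$. The results also cover the mean time to failure in age replacement.

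## 1 Introduction

Extropy was introduced by Lad et al. (2015) as a dual of Shannon's entropy, and Jahanshahi et al. (2020) defined a cumulative residual version of it. Let $X$ be a positive random variable with distribution function $F$ and survival function $S=1-F$. Kandpal and Gupta (2024) considered the cumulative residual extropy of the time to first failure under replacement at age $t$. This is the NDSE,
$$\eta(t)=-\frac12\,\frac{\int_0^tS^2(x)\,dx}{1-S^2(t)} .$$
Their Theorem 1.1 says that $\eta$ is constant exactly when $X$ is exponential. From it they built a test of exponentiality against the classes with increasing NDSE (INDSE) and decreasing NDSE (DNDSE).

A closely related quantity is the mean time to failure in age replacement, $\int_0^tS(x)\,dx/F(t)$, of Barlow and Proschan (1965). Tests against decreasing mean time to failure (DMTTF) are due to Li and Xu (2008), Kayid et al. (2013), Kattumannil and Anisha (2019) and Kattumannil and Mathew (2021). The following definition lets us treat both quantities together.

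**Definition 1.** Fix a real number $k\ge1$. For $t>0$ put
$$I(t)=\int_0^tS^k(x)\,dx,\qquad r(t)=\frac{1-S^k(t)}{kI(t)} .$$
Let $V(F)\in[0,\infty]$ be the total mass of the measure $|dF(t)-r(t)S(t)\,dt|$ on $(0,\infty)$.

For $k=1$, $1/r$ is the mean time to failure. For $k=2$, $r=-1/(4\eta)$. If $F$ has a density $f$, differentiating $krI=1-S^k$ gives
$$Ir'=S^{k-1}(f-rS)\quad\text{a.e.}\tag{1.1}$$
For $k=2$ we then have
$$V(F)=\int_0^\infty|f-rS|\,dt=\int_{\{0<F<1\}}\frac{1-S^2(t)}{2S(t)}\left|\frac{\eta'(t)}{\eta(t)}\right|dt .$$

Write $G_\lambda$ for the exponential distribution with density $e_\lambda(x)=\lambda e^{-\lambda x}$, and $\mathcal E=\{G_\lambda:\lambda>0\}$. Let $d(F,G)=\sup_A|F(A)-G(A)|$ be the total variation distance, and $d(F,\mathcal E)=\inf_\lambda d(F,G_\lambda)$.

Several authors have bounded the distance from a life distribution to $\mathcal E$. Brown and Ge (1984) and Daley (1988) bounded the Kolmogorov distance through two moments, for distributions that are new better or new worse than used in expectation. M. Brown (2015) gave sharp Kolmogorov bounds under a bounded hazard rate. The compensator bounds of T. C. Brown (1983) and Kabanov et al. (1983) concern total variation, and in our setting they compare the hazard rate with a constant. The quantity $V(F)$ compares the hazard rate with its own running average $r$.

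On the testing side, Bickel and Doksum (1969) studied linear functions of normalized spacings and their efficiency against parametric alternatives. Barlow and Doksum (1972) obtained an asymptotic minimax property of the cumulative total time on test statistic, with separation measured by a Kolmogorov-type distance.

In this paper we first prove that $d(F,\mathcal E)\le V(F)$ for every $F$, and that this is sharp. The characterization of Kandpal and Gupta follows from the case $V(F)=0$. We then use the inequality to find the exact asymptotic minimax power, among all tests, against the whole INDSE and DNDSE classes with separation in total variation. To our knowledge, both results are new for the mean time to failure as well.

The inequality is proved below. Section 2 introduces the test and its exact null distribution. Section 3 proves its asymptotic optimality. Section 4 compares it with earlier tests, and Section 5 concludes.

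**Theorem 1.1.** *Let $F$ be any distribution on $(0,\infty)$. Put*
$$s_0=(k+1)^{-1/k},\qquad t_0=\inf\{t:S(t)\le s_0\},\qquad \lambda=\frac1{(k+1)I(t_0)} .$$
*Then*
$$d(F,G_\lambda)\le V(F).\tag{1.2}$$
*For every $v\in[0,1]$ there is an $F$ with nondecreasing $r$ such that $d(F,\mathcal E)=V(F)=v$.*

*Proof.* To allow atoms and singular parts, parametrize the completed graph $\{(t,s):t\ge0,\ S(t)\le s\le S(t-)\}$ by $\tau=t+1-s$. The functions $t(\tau)$ and $s(\tau)$ are monotone and Lipschitz, and $t(\tau)>0$ for $\tau>0$. In this proof a prime means $d/d\tau$. We regard
$$I=I(t),\qquad r=\frac{1-s^k}{kI},\qquad q=\frac{s^k}{I},\qquad \zeta=-s'-rst'$$
as functions of $\tau$.

The image of $\zeta\,d\tau$ under $t(\cdot)$ is $dF-rS\,dt$. The map $t(\cdot)$ is one-to-one off the vertical segments of the graph, and $\zeta=1$ on those segments. Hence $\int_0^\infty|\zeta|\,d\tau=V(F)$. Since $I'=s^kt'$, differentiating $krI=1-s^k$ gives $sr'=q\zeta$. For fixed $x$ it follows that
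$$\big(se^{r(t-x)}\big)'=e^{r(t-x)}\{q(t-x)-1\}\zeta,\qquad \big(rse^{r(t-x)}\big)'=K(\tau,x)\zeta,\tag{1.3}$$
where
$$K(\tau,x)=e^{r(t-x)}\{q-r+qr(t-x)\}=\frac{\partial}{\partial x}\Big[e^{r(t-x)}\{1-q(t-x)\}\Big].$$

Let $\tau_0$ be the parameter of the point $(t_0,s_0)$. At $\tau_0$ we have $r=\lambda$. Moreover $q\ge r$ before $\tau_0$ and $q\le r$ after it. Put $a=e^{rt}(1-qt)$, which is nonnegative because $I\ge ts^k$. The two expressions for $K$ show that
$$\begin{aligned}
\tau<\tau_0:&\quad K\ge0\text{ for }0<x<t,&&\int_0^tK\,dx=1-a;\\
\tau>\tau_0:&\quad K\le0\text{ for }x>t,&&\int_t^\infty|K|\,dx=1 .
\end{aligned}\tag{1.4}$$

Let $g(x)=r(x)S(x)$, with $r(x)$ as in Definition 1, and let $A=s_0e^{\lambda t_0}$. Integrating the second identity in (1.3) gives
$$g(x)-Ae_\lambda(x)=\int_{\tau_0}^{x+F(x)}K(\tau,x)\zeta(\tau)\,d\tau .\tag{1.5}$$
As $\tau\downarrow0$ we have $rt\le(1-s^k)/(ks^k)\to0$, so $se^{rt}\to1$. The first identity in (1.3), with $x=0$, therefore gives
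$$A-1=-\int_0^{\tau_0}a\zeta\,d\tau .\tag{1.6}$$

We may assume $V(F)<\infty$. By (1.4)–(1.6) and Tonelli's theorem,
$$\begin{aligned}
\int_0^\infty|g-e_\lambda|\,dx&\le\int_0^\infty|g-Ae_\lambda|\,dx+|A-1|\\
&\le\int_0^{\tau_0}(1-a)|\zeta|\,d\tau+\int_{\tau_0}^\infty|\zeta|\,d\tau+\int_0^{\tau_0}a|\zeta|\,d\tau=V(F).
\end{aligned}$$
The measure $|dF-g\,dx|$ also has mass $V(F)$. The triangle inequality gives $2d(F,G_\lambda)\le2V(F)$, which is (1.2).

For sharpness, let $0<v<1$ and $x_0=-\log v$. Take $X=\min(W,x_0)$ with $W\sim G_1$. Then $r=1$ on $(0,x_0)$ and $r=1/(1-v^k)$ on $[x_0,\infty)$. The measure $dF-rS\,dt$ is a single atom of mass $v$, so $V(F)=v$. The atom also forces $d(F,\mathcal E)\ge v$. An exponential distribution gives $v=0$, and a point mass gives $v=1$. ∎

**Remark 1.1.** The bound remains sharp among densities. Take the hazard rate $1$ before $x_0$ and $H>1$ after $x_0$. Then $f=rS$ before $x_0$ and $0\le f-rS\le f$ after it, so $V(F)\le v$. As $H\to\infty$, the mass of $[x_0,x_0+H^{-1/2}]$ tends to $v$, while every $e_\lambda$ is at most $1/x_0$ on this interval. Thus $d(F,\mathcal E)$ and $V(F)$ both tend to $v$.

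**Definition 2.** Let $\mathcal C^+$ (respectively $\mathcal C^-$) be the class of absolutely continuous distributions on $(0,\infty)$ whose function $r$ is nondecreasing (respectively nonincreasing). Put
$$\mathcal C^\pm(\varepsilon)=\{F\in\mathcal C^\pm:d(F,\mathcal E)\ge\varepsilon\}.$$

For $k=2$, $\mathcal C^+$ and $\mathcal C^-$ are the INDSE and DNDSE classes. For $k=1$ they are the DMTTF class and its dual. The first assertion below is, for $k=2$, the non-strict form of Lemma 1.1 of Kandpal and Gupta (2024).

**Lemma 1.1.** *An absolutely continuous $F$ belongs to $\mathcal C^\pm$ if and only if $\pm(f-rS)\ge0$ a.e. If $F\in\mathcal C^-$, then $rS\ge e_\lambda$ on $(0,\infty)$, with $\lambda$ as in Theorem 1.1.*

*Proof.* The first assertion follows from (1.1). If $F\in\mathcal C^-$, then $\zeta\le0$ a.e. Now (1.4) and (1.5) give $rS\ge Ae_\lambda$. Also (1.6), which holds by monotone convergence, gives $A\ge1$. ∎

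## 2 An exact test based on the stability bound

Given a random sample $X_1,\dots,X_n$ from $F$, with $n\ge2$, and a level $\alpha\in(0,1)$, consider
$$H_0:F\in\mathcal E\qquad\text{against}\qquad H_1^\pm:F\in\mathcal C^\pm\setminus\mathcal E .$$
Under $H_1^\pm$, Theorem 1.1 bounds $d(F,\mathcal E)$ by $\pm\int(f-rS)\,dt$. Dividing the integrand by $r$ gives a measure of departure that is easier to estimate. If $F$ has finite mean and $r>0$, Fubini's theorem gives
$$\int_0^\infty\Big(\frac fr-S\Big)dt=\int_0^\infty S\,J(S)\,dt,$$
where
$$J(s)=ks^{k-1}p(s)-1,\qquad p(s)=\int_0^s\frac{dv}{1-v^k},\qquad 0\le s<1.$$
In the two main cases,
$$J(s)=s\log\frac{1+s}{1-s}-1\quad(k=2),\qquad J(s)=\log\frac1{1-s}-1\quad(k=1).$$

The function $J$ increases strictly from $-1$ to $\infty$. Since $p(s)\le s/(1-s^k)$ and $1-s^k\ge1-s$,
$$0<J'(s)\le\frac{k^2}{1-s},\qquad 0\le J(s)+1\le k\log\frac1{1-s},\qquad 0<s<1.\tag{2.1}$$
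The function $(1-s^k)p(s)$ has derivative $-J(s)$ and vanishes at both ends of $[0,1]$. Hence
$$\int_s^1J(v)\,dv=-\int_0^sJ(v)\,dv=(1-s^k)p(s).\tag{2.2}$$

### 2.1 Test statistic

Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics, let $X_{(0)}=0$, and let $D_i=(n-i+1)(X_{(i)}-X_{(i-1)})$ be the normalized spacings. Define the scale-invariant statistic
$$T_n=\frac{\sum_{i=1}^nJ_iD_i}{\sum_{i=1}^nD_i},\qquad J_i=J\Big(\frac{n-i+1}{n+1}\Big).$$
Let $b_n^+$ and $b_n^-$ be its upper and lower $\alpha$-points under $H_0$. We reject in favour of $H_1^+$ when $T_n>b_n^+$, and in favour of $H_1^-$ when $T_n<b_n^-$. The powers of these two tests are denoted by $\pi_n^\pm(F)$.

### 2.2 Null distribution of the statistic

The critical values follow from a classical formula for ratios of this form (see Box, 1954). Kattumannil and Anisha (2019) and Kandpal and Gupta (2024) also obtained exact null distributions for their statistics. We include a short derivation.

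**Theorem 2.1.** *Under $H_0$, for every real $x$,*
$$P(T_n>x)=\sum_{i=1}^n\frac{(J_i-x)_+^{\,n-1}}{\prod_{j\ne i}(J_i-J_j)} .$$

*Proof.* The $D_i$ are independent and identically exponentially distributed, so $(D_i/\sum_jD_j)_{i\le n}$ is uniform on the simplex. The $J_i$ are distinct. The Hermite–Genocchi formula for divided differences gives, for $\varphi\in C^{n-1}$,
$$\frac{\mathbb E\,\varphi^{(n-1)}(T_n)}{(n-1)!}=\sum_{i=1}^n\frac{\varphi(J_i)}{\prod_{j\ne i}(J_i-J_j)} .$$
Take $\varphi(y)=(y-x)_+^n/n$, so that the left side is $\mathbb E(T_n-x)_+$, and differentiate in $x$. ∎

## 3 Asymptotic properties

Let $\Phi$ be the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, and $\sigma_k^2=\int_0^1J^2(s)\,ds$. The letter $C$ denotes constants depending only on $k$ and $\alpha$.

### 3.1 Asymptotic normality and uniform consistency

**Theorem 3.1.** *Under $H_0$, $\sqrt n\,T_n$ converges in distribution to $N(0,\sigma_k^2)$. In particular, $\sqrt n\,b_n^\pm\to\pm\sigma_kz_\alpha$. Moreover,*
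$$\sigma_1^2=1,\qquad\sigma_2^2=\frac{\pi^2+3}9 .$$

*Proof.* Compare the Riemann sums of the increasing functions $J+1$ and $(J+1)^2$ with their integrals. By (2.1) and (2.2),
$$\frac1n\sum J_i=O\Big(\frac{\log n}n\Big),\qquad\frac1n\sum J_i^2\to\sigma_k^2,\qquad\max_i|J_i|=O(\log n).$$
Under $G_1$ the $D_i$ are independent standard exponential variables. The theorems of Lindeberg and Slutsky give the limit.

For $k=1$, $\sigma_1^2$ is the variance of $G_1$. For $k=2$, put $l(s)=\log\frac{1+s}{1-s}$. Then $\int_0^1sl\,ds=1$ by (2.2), and $\int_0^1l^2\,ds=\pi^2/3$ is the variance of the logistic distribution. Integration by parts gives $\int_0^1(s^2-\frac13)l^2\,ds=\frac43\int_0^1sl\,ds$. Hence $\sigma_2^2=\frac43+\frac{\pi^2}9-1$. ∎

We next bound the power from below, uniformly over the alternatives. Rescale $F\in\mathcal C^\pm$ so that $\lambda=1$ in Theorem 1.1. This changes neither $T_n$ nor $d(F,\mathcal E)$. Put $u_0=1-s_0$. On the interval $\{0<F<1\}$ define
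$$m=\frac1r,\qquad\rho=mf-S .$$
Then $F(t_0)=u_0$, $m(t_0)=1$ and $\pm\rho\ge0$. Equation (1.1) becomes
$$m'=-\frac{\rho}{w(F)},\qquad\text{where}\quad w(u)=\frac{1-(1-u)^k}{k(1-u)^{k-1}}\quad\text{and}\quad u\le w(u)\le\frac u{(1-u)^{k-1}} .\tag{3.1}$$

**Lemma 3.1.** *Let $F\in\mathcal C^\pm$ be scaled as above, and let $0<\epsilon<\min(u_0,s_0)$. Put $M=\{t:\epsilon\le F(t)\le1-\epsilon\}$ and $R=\int_M|\rho|\,dt$. Then*
$$R\ge\frac{d(F,\mathcal E)}{1+C\,d(F,\mathcal E)}-C\epsilon,\qquad\int_{\{0<F<\epsilon\}}(1-S^k)|\rho|\,dt\le C\epsilon .$$

*Proof.* It suffices to prove the first bound with $d=d(F,G_1)$ in place of $d(F,\mathcal E)$.

Let $F\in\mathcal C^+$, and put $V_M=\int_M(f-rS)\,dt$. Since $0\le f-rS\le f$, Theorem 1.1 gives $V_M\ge d-2\epsilon$. By (3.1), $m\ge1-R/u_0$ on $M$. Hence $R\ge(1-R/u_0)V_M$, and so
$$R\ge\frac{V_M}{1+V_M/u_0}\ge\frac d{1+d/u_0}-2\epsilon .$$
For $t\le t_0$ we have $(1-S^k)\rho\le(1-S^k)mf=kIf\le f$. This gives the second bound.

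Let $F\in\mathcal C^-$. On $(0,t_0]$ the function $m$ is nondecreasing with values in $(0,1]$. Therefore
$$\int_{\{F<\epsilon\}}|\rho|\,dt=\int_{\{F<\epsilon\}}w(F)m'\,dt\le C\epsilon,$$
which gives the second bound. By Lemma 1.1, both $f(t)$ and $e^{-t}$ are at most $r(t)S(t)$. Thus
$$(e^{-t}-f)_+\le e^{-t}\Big(1-\frac f{rS}\Big)=\frac{e^{-t}}{S}\,|\rho| .$$
For $t\le t_0$ we have $e^{-t}\le S+d\le(1+d/s_0)S$. For $t\ge t_0$ we have $e^{-t}\le rS\le S$, which also gives $\int_{\{F>1-\epsilon\}}e^{-t}dt\le\epsilon$. Consequently
$$d=\int_0^\infty(e^{-t}-f)_+\,dt\le(1+d/s_0)(R+C\epsilon)+\epsilon,$$
and the first bound follows. ∎

**Theorem 3.2.** *For either sign,*
$$\liminf_{n\to\infty}\ \inf_{F\in\mathcal C^\pm}\left\{\pi_n^\pm(F)-\Phi\Big(\frac{\sqrt n\,d(F,\mathcal E)}{\sigma_k}-z_\alpha\Big)\right\}\ge0 .$$

*Proof.* **Step 1: an exact representation.** Let $U_1,\dots,U_n$ be independent uniform variables with empirical distribution function $\Gamma$, and take $X_i=F^{-1}(U_i)$. The test rejects when $\pm Y_n(F)>0$, where
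$$Y_n(F)=\frac1n\sum_{i=1}^n(J_i-b_n^\pm)D_i=\int_0^\infty B(F(t))S(t)\,dt$$
and
$$B(u)=\frac{1-\Gamma(u)}{1-u}\left\{J\Big(\frac{n(1-\Gamma(u))}{n+1}\Big)-b_n^\pm\right\},\qquad B(1)=0.$$
The random function $B$ does not depend on $F$. Almost surely it is bounded, continuous at $0$, and zero near $1$. Also $Y_n(G_1)=\int_0^1B$. Define
$$Z_0(u)=\frac1{w(u)}\int_0^uB(v)\,dv-B(u),\qquad Z_1(u)=-\frac1{w(u)}\int_u^1B(v)\,dv-B(u).$$

Write $\{0<F<1\}=(t_-,t_+)$. On this interval substitute $S=mf-\rho$. Integrate the term $mfB(F)$ by parts on each side of $t_0$, using (3.1). The two boundary terms at $t_0$ add up to $\int_0^1B$, and the term at $t_+$ vanishes. The term at $t_-$ is
$$-\lim_{t\downarrow t_-}\frac{kI(t)}{1-S^k(t)}\int_0^{F(t)}B(v)\,dv=-t_-B(0),$$
which cancels the contribution of $(0,t_-)$ to $Y_n(F)$. We obtain
$$Y_n(F)=Y_n(G_1)+\int_{t_-}^{t_0}Z_0(F)\rho\,dt+\int_{t_0}^{t_+}Z_1(F)\rho\,dt .\tag{3.2}$$

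**Step 2: estimates for $Z_0$ and $Z_1$.** Put $\epsilon=n^{-3/4}$ and $\epsilon'=n^{-7/8}$. The process $(\Gamma(u)-u)/(1-u)$ is a martingale with variance $u/\{n(1-u)\}$. Doob's inequality and the symmetry $u\mapsto1-u$ give
$$\sup_{\epsilon'\le u\le1-\epsilon'}\frac{|\Gamma(u)-u|}{\min(u,1-u)}=O_P(n^{-1/16}).$$
By (2.1), it follows that
$$\sup_{\epsilon'\le u\le1-\epsilon'}|B(u)-J(1-u)|=O_P(n^{-1/16}\log n).$$
For every $u$ we have $\mathbb E|B(u)|\le C\log n$. So the integral of $|B(u)-J(1-u)|$ over $[0,\epsilon']\cup[1-\epsilon',1]$ is $O_P(\epsilon'\log n)=o_P(\epsilon)$.

By (2.2), replacing $B(u)$ with $J(1-u)$ turns both $Z_0$ and $Z_1$ into the constant $1$. Since $w(u)\ge u$, there are numbers $\delta_n\to0$ such that, with probability tending to one,
$$Z_0\ge1-\delta_n\text{ on }[\epsilon,u_0],\qquad Z_1\ge1-\delta_n\text{ on }[u_0,1-\epsilon].\tag{3.3}$$

Next, $\Gamma(\epsilon)\to0$ and $\Gamma(1-\epsilon)\to1$ in probability. Hence, with probability tending to one, $B\le0$ on $[1-\epsilon,1)$, and $(1-u)B(u)$ is positive and nonincreasing on $[0,\epsilon]$. The latter property gives $\int_0^uB\ge u(1-u)B(u)$ for $u\le\epsilon$. Using the upper bound on $w$ in (3.1), we get on this event
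$$Z_0(u)\ge-C\{1-(1-u)^k\}\log n\ \text{ on }(0,\epsilon],\qquad Z_1\ge0\ \text{ on }[1-\epsilon,1).\tag{3.4}$$

**Step 3: conclusion.** The event on which (3.3) and (3.4) hold does not depend on $F$. On it, (3.2) and Lemma 3.1 give, for all $F\in\mathcal C^\pm$ scaled as above,
$$\pm\sqrt n\,Y_n(F)\ge\pm\sqrt n\,Y_n(G_1)+\frac{(1-\delta_n)x}{1+Cx/\sqrt n}-Cn^{-1/4}\log n,\qquad x=\sqrt n\,d(F,\mathcal E).$$
By Theorem 3.1, $\pm\sqrt n\,Y_n(G_1)$ converges in distribution to $N(-\sigma_kz_\alpha,\sigma_k^2)$. Therefore, uniformly in $F$,
$$\pi_n^\pm(F)\ge\Phi\Big(\frac{(1-\delta_n)x}{\sigma_k(1+Cx/\sqrt n)}-z_\alpha\Big)-o(1).$$
The first term on the right is nondecreasing in $x$ and at most $1$. It converges locally uniformly to $\Phi(x/\sigma_k-z_\alpha)$, which tends to $1$ as $x\to\infty$. The convergence is therefore uniform on $[0,\infty)$. ∎

In particular, the power tends to one uniformly on $\mathcal C^\pm(\varepsilon_n)$ whenever $\sqrt n\,\varepsilon_n\to\infty$. No moment condition is required.

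### 3.2 Minimax optimality

**Theorem 3.3.** *For either sign and every $c>0$,*
$$\lim_{n\to\infty}\ \sup_{\phi}\ \inf_{F\in\mathcal C^\pm(c/\sqrt n)}\mathbb E_F\phi=\lim_{n\to\infty}\ \inf_{F\in\mathcal C^\pm(c/\sqrt n)}\pi_n^\pm(F)=\Phi\Big(\frac c{\sigma_k}-z_\alpha\Big).$$
*The supremum is over all tests $\phi(X_1,\dots,X_n)$, possibly randomized, with $\mathbb E_{G_1}\phi\le\alpha$. For INDSE and DNDSE the limit is $\Phi(3c/\sqrt{\pi^2+3}-z_\alpha)$. For DMTTF and its dual it is $\Phi(c-z_\alpha)$.*

*Proof.* In view of Theorem 3.2, it is enough to bound from above the smallest power of an arbitrary sequence $\phi_n$ of such tests. We construct a local alternative $F_\theta$. We then approximate it by oscillating alternatives whose distance from $\mathcal E$ is almost $V(F_\theta)$.

**Step 1: a one-parameter family.** Let $\gamma$ be nondecreasing and Lipschitz on $[0,\infty)$, not constant, but constant on some interval $[b,\infty)$. For small $\theta$ put $r=1+\theta\gamma$. Solve $I'=1-krI$ with $I(0)=0$, and put $y=I'$.

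Uniformly on $[0,b]$ we have $I=(1-e^{-kt})/k+O(\theta)$ and $y=e^{-kt}+O(\theta)$. Also $y'=-k(ry+r'I)$, so $y$ stays positive after $b$. Thus $S=y^{1/k}$ is a survival function with hazard rate
$$h=r+\frac{r'I}y=1+\theta\psi+O(\theta^2),\qquad\psi(t)=\gamma(t)+\gamma'(t)\frac{e^{kt}-1}k ,$$
uniformly in $t$. Call this distribution $F_\theta$. Definition 1 assigns to it the prescribed function $r$, so $F_\theta\in\mathcal C^\pm$ when $\pm\theta>0$. Moreover,
$$V(F_\theta)=|\theta|\kappa+O(\theta^2),\qquad\kappa=\int_0^\infty(\psi-\gamma)e^{-t}dt>0 .\tag{3.5}$$

Let $\|\cdot\|$ be the norm of $L^2(G_1)$. The log-likelihood ratio of $F_\theta$ to $G_1$ is
$$\log h(x)-\int_0^x(h-1)\,dt=\theta\Big\{\psi(x)-\int_0^x\psi\,dt\Big\}+O(\theta^2(1+x)).$$
Under $G_1$ its mean is $\int(\log h-h+1)e^{-x}dx=-\theta^2\|\psi\|^2/2+O(|\theta|^3)$. Integration by parts shows that the term in braces has mean $0$ and variance $\|\psi\|^2$. For $\theta_n=\pm\xi/\sqrt n$ with $\xi>0$, the sample log-likelihood ratio therefore converges to $N(-\xi^2\|\psi\|^2/2,\ \xi^2\|\psi\|^2)$. The Neyman–Pearson lemma and Le Cam's third lemma give
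$$\limsup_n\mathbb E_{F_{\theta_n}}\phi_n\le\Phi(\xi\|\psi\|-z_\alpha).\tag{3.6}$$

**Step 2: oscillating alternatives.** Fix $\beta\in(0,1)$, and let $A_j$ be the set of $t>0$ for which the fractional part of $jt$ is less than $\beta$. As $j\to\infty$,
$$\int_{A_j}\varphi\,dt\to\beta\int_0^\infty\varphi\,dt\qquad\text{for every }\varphi\in L^1 .\tag{3.7}$$
This is clear for step functions and extends by density.

Define $\gamma_j(0)=\gamma(0)$ and $\gamma_j'=\beta^{-1}\mathbf 1_{A_j}\gamma'$. The $\gamma_j$ are uniformly Lipschitz and converge uniformly to $\gamma$. Let $F_{\theta,j}$, with density $f_j$, be built from $\gamma_j$ as in Step 1. For $|\theta|$ below a threshold independent of $j$, its hazard rate lies in $[1/2,3/2]$, and it belongs to the same class as $F_\theta$.

Fix such a $\theta$, small enough also that $V(F_\theta)<1$. The functions $r_j,I_j,S_j$ converge locally uniformly to those of $F_\theta$, and $S_j\le e^{-t/2}$. Since $f_j=r_jS_j+r_j'I_jS_j^{1-k}$, we obtain
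$$f_j-f-(\beta^{-1}\mathbf 1_{A_j}-1)(f-rS)\to0\quad\text{in }L^1 ,\tag{3.8}$$
where $f$, $r$ and $S$ belong to $F_\theta$. This has two consequences.

First, (3.7) and (3.8) give $F_{\theta,j}(A)\to F_\theta(A)$ for every Borel set $A$. Hence the $n$-fold products converge on measurable rectangles. All the densities are bounded by $\frac32e^{-t/2}$. Linear combinations of indicators of rectangles are dense in $L^1$ of the corresponding finite product measure. So, for fixed $n$,
$$\mathbb E_{F_{\theta,j}}\phi_n\to\mathbb E_{F_\theta}\phi_n\qquad(j\to\infty).\tag{3.9}$$

Second, (3.7) and (3.8) give $F_{\theta,j}(A_j)\to\beta\pm(1-\beta)V(F_\theta)$. On the other hand,
$$G_\nu(A_j)=\frac{1-e^{-\beta\nu/j}}{1-e^{-\nu/j}}\to\beta$$
uniformly for $\nu$ in bounded subsets of $(0,\infty)$. Since $f_j\le3/2$, we also have $d(F_{\theta,j},G_\nu)\to1$ as $\nu\to\infty$, uniformly in $j$. Therefore
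$$\liminf_jd(F_{\theta,j},\mathcal E)\ge(1-\beta)V(F_\theta).\tag{3.10}$$

Take $\xi>c/\{(1-\beta)\kappa\}$. By (3.5) and (3.10), for each large $n$ we have $F_{\theta_n,j}\in\mathcal C^\pm(c/\sqrt n)$ for all large $j$. By (3.9), the smallest power of $\phi_n$ on this class is at most $\mathbb E_{F_{\theta_n}}\phi_n$. Apply (3.6), let $\xi$ decrease to $c/\{(1-\beta)\kappa\}$, and then let $\beta\downarrow0$. This gives
$$\limsup_n\inf_{F\in\mathcal C^\pm(c/\sqrt n)}\mathbb E_F\phi_n\le\Phi\big(c\|\psi\|/\kappa-z_\alpha\big).\tag{3.11}$$

**Step 3: choice of direction.** The relation between $\gamma$ and $\psi$ is equivalent to
$$\gamma(t)=\frac1{1-e^{-kt}}\int_0^tke^{-kx}\psi(x)\,dx .\tag{3.12}$$
Fubini's theorem then gives $\kappa=-\int_0^\infty\psi(t)J(e^{-t})e^{-t}dt$.

For $b>1$, take $\psi(t)=-J(e^{-\max(t,1/b)})$ on $[0,b]$, and define $\gamma$ there by (3.12). For $t>b$ put $\gamma(t)=\psi(t)=\gamma(b)$. On $[0,b]$, $\gamma$ is a running average of a nondecreasing function that is constant near $0$. So $\gamma$ is nondecreasing and Lipschitz, as required.

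As $b\to\infty$, $\gamma(b)$ stays bounded, and $\psi\to-J(e^{-t})$ in $L^2(G_1)$ by dominated convergence. Hence $\|\psi\|\to\sigma_k$ and $\kappa\to\sigma_k^2$. Substituting in (3.11) completes the proof. ∎

## 4 Power comparison

Many tests of exponentiality use a statistic of the form
$$L_n=\frac{\sum_{i=1}^nc_{i,n}X_{(i)}}{\sum_{i=1}^nX_i},\qquad\sup_{i,n}|c_{i,n}|<\infty,\tag{4.1}$$
where $\sqrt n\,L_n$ has a nondegenerate normal limit under $H_0$. The statistic $\widehat\Delta^*$ of Kandpal and Gupta (2024) has
$$c_{i,n}=1-\frac{9(n-i)(n-i-1)}{(n-1)(n-2)}\in[-8,1]$$
and limiting variance $4/5$. The cumulative total time on test statistic is equivalent to the choice $c_{i,n}=4(n-i)/(n-1)-1$. No such test attains the rate of Theorem 3.3.

**Theorem 4.1.** *Consider a one-sided test of asymptotic level $\alpha$ based on such a statistic $L_n$. If $0<\varepsilon_n=o(n^{-1/4})$, there are $F_n\in\mathcal C^+(\varepsilon_n)$, defined for all large $n$, at which its power tends to $\alpha$.*

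*Proof.* For small $\epsilon>0$ put
$$\ell=-k^{-1}\log(1-2k\epsilon)=2\epsilon+O(\epsilon^2),\qquad b=\epsilon+\ell/2.$$
Let $F$ have hazard rate $h$ equal to $0$ on $(0,\epsilon)$, to $2$ on $(\epsilon,b)$, and to $1$ on $(b,\infty)$. The function $1-S^k-kI=k\int_0^t(h-1)S^k\,dx$ is negative on $(0,b)$ and zero on $[b,\infty)$. So on the three intervals we have $r=0$, $r<1$ and $r=1$, respectively. Thus $h\ge r$, and $F\in\mathcal C^+$ by Lemma 1.1.

If $\nu\ge1/2$, the set $(0,\epsilon)$ gives $d(F,G_\nu)\ge1-e^{-\epsilon/2}$. If $\nu<1/2$, the set $(1,\infty)$ gives $d(F,G_\nu)\ge e^{-1/2}-e^{-1}-o(1)$. Hence $d(F,\mathcal E)\ge\epsilon/3$ for small $\epsilon$. Let $F_n$ correspond to $\epsilon=3\varepsilon_n$.

A sample from $F_n$ is obtained from a standard exponential sample $W_1,\dots,W_n$ through the increasing map
$$X_i=W_i+\epsilon-\tfrac12\min(W_i,\ell).$$
The difference $|X_i-W_i|$ is $O(\epsilon)$ on $\{W_i<\ell\}$ and $O(\epsilon^2)$ elsewhere. Therefore
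$$\frac1n\sum_{i=1}^n|X_{(i)}-W_{(i)}|=O_P(\epsilon^2)=o_P(n^{-1/2}).$$
By (4.1), the values of $\sqrt n\,L_n$ on the two samples differ by $o_P(1)$. The limit under $F_n$ is thus the null limit. ∎

For example, among INDSE distributions at distance at least $n^{-1/3}$ from $\mathcal E$, the smallest power of the test based on $T_n$ tends to one. The smallest power of the test based on $\widehat\Delta^*$ is asymptotically at most $\alpha$.

## 5 Conclusion

The characterization of the exponential distribution by constant NDSE is the zero case of the sharp inequality $d(F,\mathcal E)\le V(F)$, which holds for every lifetime distribution. The inequality suggests a spacings test with an explicit null distribution. That test attains the exact asymptotic minimax power against the INDSE and DNDSE classes, and its version with $k=1$ does so against the monotone mean time to failure classes. The optimality concerns worst-case power for large uncensored samples. We make no claim about censored data, or about small-sample power at particular alternatives.
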